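# Sum Estimation at Every Bandwidth via Vector Similarity Search

Claude

*Autonomous unpublished manuscript*

## Abstract

Vector similarity search can estimate a kernel density, a softmax normalizer, or the number of points in a ball from a few retrieved vectors. Existing guarantees treat one sum at a time, although the bandwidth, temperature, or radius is often swept. We determine how many of the $n$ vectors must be retrieved to obtain the whole sweep with small relative error $\epsilon$ and failure probability $\delta$. For all radii, or all monotone kernels, the answer is $(1+o(1))\,\epsilon^{-2}\ln n\,\ln(\ln n/\delta)$. The one-round estimator of Mussmann et al. (2026), which has been superseded for a single sum, is asymptotically within a factor $1.083$ of this optimum and approaches it with finer levels. Exponential kernels are cheaper. For temperatures spanning a factor $\Phi\in[2,n]$, the answer is $\Theta(\epsilon^{-2}\sqrt{\ln n\ln\Phi}\,\ln(\ln n/\delta))$. Both lower bounds hold for adaptive algorithms with any number of overlapping or augmented indexes.

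## 1 Introduction

Similarity search indexes are built to find the objects closest to a query, but they can also estimate sums over an entire dataset. Mussmann et al. (2017) obtain relative error $\epsilon$ from $O(\sqrt n/\epsilon)$ vectors. Mussmann et al. (2026) split the dataset into random levels of geometrically decreasing size and retrieve the top $k$ of each, which needs about $\epsilon^{-2}\log n$ vectors. In the setting of attention, Zharkov et al. (2026) reduce this to $O(\log n+\epsilon^{-2})$ by searching adaptively, and to $O(\epsilon^{-2})$ by augmenting the vectors with an extra coordinate.

These improvements give up a feature of the level estimator. Its retrieved set and its weights depend only on the *ranking* of the objects, so the same retrieval serves every bandwidth, temperature, and radius. The cheaper methods tailor the retrieved set to one kernel. The difference matters when selecting a bandwidth, calibrating a temperature, or measuring how ball counts grow with the radius.

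In this work, we ask how many vectors are needed to estimate the sum *as a function of its parameter*. The answer separates ball counting from softmax and Gaussian kernel density estimation (KDE). When the parameter ranges over a factor of two, the cost grows like $\log n\log\log n$ for counting and like $\sqrt{\log n}\log\log n$ for the other two tasks. The key to the lower bounds is that a search tells us only that each object it does not return lies beyond some threshold. Under a suitable prior, the relative uncertainty at a given distance therefore depends only on how many objects were retrieved at that distance.

We make three contributions:

- We find the cost of estimating all monotone kernel sums, including its leading constant, and show that one round of searches on disjoint levels attains it.
- We give an algorithm for a window of temperatures or Gaussian bandwidths, together with a matching lower bound.
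- We prove both lower bounds for augmented indexes. Augmentation removes the dependence on $n$ for one temperature, but cannot do so for a fixed window.

Section 2 defines the model, and Section 3 gives the algorithms and their analysis. Sections 4 and 5 cover earlier work and limitations.

## 2 Setting

Let $X$ be a set of $n\ge3$ objects. A query $q$ gives each object a dissimilarity $d_x$, such as $\|x-q\|^2$ or $-q\cdot x$. A *kernel* is a non-increasing function $g:\mathbb R\to[0,\infty)$, and its sum is $F(g)=\sum_x g(d_x)$. Counting uses the *ball kernels* $\mathbf 1[d\le \theta]$. Softmax and Gaussian KDE use
$$Z(\beta)=\sum_{x\in X}e^{-\beta d_x},$$
where $\beta$ is the inverse temperature, or $1/(2\sigma^2)$ for bandwidth $\sigma$.

An algorithm learns about $q$ only through oracle calls. A call specifies a nonempty set $S\subseteq X$, an integer $k\geq 1$, and real offsets $(c_x)_{x\in S}$. It returns the $\min(k,|S|)$ objects of $S$ with the smallest $d_x+c_x$, together with their values $d_x$. Ties are broken by a fixed order.

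A call is *plain* if all offsets are zero. Offsets model indexes augmented with extra coordinates, and singleton sets model direct evaluation. The *budget* bounds the total number of objects returned, counting repeats. A run that would exceed its budget is stopped and counts as a failure.

Throughout, $\epsilon\le1/2$ and $\delta\le1/4$. An algorithm is *accurate* for a family of kernels if, for every $(d_x)$, with probability at least $1-\delta$ it outputs a function $E$ such that
$$|E(g)-F(g)|\le\epsilon F(g)\qquad\text{for all $g$ in the family.}$$
Let $T_{\rm all}$ be the least budget of an algorithm accurate for all kernels. Let $T_\Phi$ be the least budget for the kernels $e^{-\beta d}$ with $1\le\beta\le\Phi$. Rescaling $d$ turns any window $[\beta_0,\Phi\beta_0]$ into this one.

Our lower bounds also apply to algorithms that know the dataset. If $X$ is the standard basis, every vector $(d_x)$ arises from inner products. Our hard instances are bounded, so they also arise from squared distances, up to a known additive constant, once $q$ is padded to a fixed norm.

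Our algorithms assign independent *levels* with $\Pr(\ell(x)\ge\ell)=b^{-\ell}$ for $\ell=0,1,\dots$. Base $b=2$ gives the data structure of Mussmann et al. (2026), with levels numbered from zero.

## 3 Method & Analysis

Fix the query and sort the objects as $x_1,\dots,x_n$ by increasing $d_x$, breaking ties as the oracle does. We use two standard inequalities. If martingale differences $\xi_i$ satisfy $|\xi_i|\le R$ and have total conditional variance at most $V$ almost surely, then (Freedman, 1975)
$$\Pr\Big(\max_t\Big|\sum_{i\le t}\xi_i\Big|\ge y\Big)\le2\exp\Big(-\frac{y^2}{2V+2Ry/3}\Big).\tag{1}$$
If $Y$ is a sum of independent $[0,1]$ variables and $\mathbb EY\le\bar y\le y$, the Chernoff bound gives
$$\Pr(Y\ge y)\le\min\big\{(e\bar y/y)^y,\ e^{-(y-\bar y)^2/(2y)}\big\}.\tag{2}$$
The proofs of four routine lemmas appear in Appendix A.

### 3.1 All kernels from the union of top-*k*

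The *level estimator* of Mussmann et al. (2026) retrieves the top $k$ objects of every level. Let $U$ be their union and $I_i=\mathbf 1[x_i\in U]$. Call a level *open* for $i$ if it contains fewer than $k$ of $x_1,\dots,x_{i-1}$, and let $p_i$ be the total probability of the open levels. Given the levels of the earlier objects, $I_i$ is Bernoulli with mean $p_i$. The estimate is
$$E(g)=\sum_{i=1}^n\frac{I_i}{p_i}\,g(d_{x_i}).$$
It can be computed from $U$, because a level closes immediately after its $k$th object.

**Theorem 3.1.** *Let $n\to\infty$ and $\epsilon\to0$, with $\epsilon^{-2}\ln(1/\delta)=n^{o(1)}$. Put $L=\ln(\ln n/\delta)$. Then*
$$T_{\rm all}=(1+o(1))\,\epsilon^{-2}L\ln n,$$
*and the lower bound already holds for ball kernels with thresholds in any fixed interval. For every fixed base $b>1$, the level estimator is accurate for all kernels with budget*
$$\Big(\frac{\sinh(\ln b)}{\ln b}+o(1)\Big)\epsilon^{-2}L\ln n.$$

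For example, $b=2$ gives the factor $3/(4\ln2)<1.083$, and the factor tends to $1$ as $b\downarrow1$. We prove the lower bound in Section 3.4. The upper bound comes from the following finite-sample statement.

**Proposition 3.2.** *Let $k\ge2$, $0<\eta\le1/2$, and $M=\lceil\log_bn\rceil$. Except with probability*
$$(M+1)e^{-\eta^2k/2}+2\lceil\log_{1+\eta}n\rceil\exp\Big(-\frac{(1-\eta)k\epsilon^2}{(1+\eta)^2(1+2\epsilon)\sinh(\ln b)}\Big),$$
*we have $|U|\le(M+1)k$ and $|E(g)-F(g)|\le\epsilon F(g)$ for every kernel $g$.*

*Proof.* Put $t_0=(1-\eta)kb/(b-1)$. Consider the event that each level $\ell<M$ contains fewer than $k$ objects of rank at most $t_0b^\ell$, and that fewer than $k$ objects have level at least $M$. These $M+1$ counts have means at most $(1-\eta)k$. By (2), the event fails with probability at most $(M+1)e^{-\eta^2k/2}$. When it holds, $|U|\le(M+1)k$.

Let $\phi(t)$ be the least integer power of $b$ that is at least $t/t_0$, allowing negative powers, and let $\phi(0)=0$. On the event above, every level $\ell$ with $t_0b^\ell\ge i-1$ is open for $i$. Hence
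$$1/p_i\le\max\{1,\phi(i-1)\}.\tag{3}$$
Define $\xi_i=I_i/p_i-1$ if (3) holds at $i$, and $\xi_i=0$ otherwise. Since (3) depends only on earlier objects, these are martingale differences. For $i\le t$ they satisfy $|\xi_i|\le\phi(t)\le bt/t_0$, and their total conditional variance is at most $\int_0^t\phi$.

Write $t=\alpha t_0b^{\ell-1}$ with $\ell\in\mathbb Z$ and $1<\alpha\le b$. Summing a geometric series and using $\alpha-c\le\alpha^2/(4c)$ gives
$$\int_0^t\phi=t_0b^{2\ell-1}\Big(\alpha-\frac b{b+1}\Big)\le\frac{b+1}{4t_0}\,t^2=\frac{\sinh(\ln b)}{2(1-\eta)k}\,t^2 .$$
Apply (1) to the indices $i\le t$ with $y=\epsilon t/(1+\eta)$, for each $t=(1+\eta)^s$ with $1\le s\le\lceil\log_{1+\eta}n\rceil$. A union bound gives the second failure term. Outside the two failure events,
$$\Big|\sum_{j\le i}(I_j/p_j-1)\Big|\le\epsilon i\qquad\text{for all }i.$$
Finally, set $g_i=g(d_{x_i})$ and $g_{n+1}=0$. Summation by parts yields
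$$|E(g)-F(g)|\le\sum_i(g_i-g_{i+1})\,\epsilon i=\epsilon F(g).\qquad\square$$

For the upper bound in Theorem 3.1, fix $b$ and $\eta<1/3$, and take $k=\lceil(1+5\eta)\sinh(\ln b)\epsilon^{-2}L\rceil$. Both failure terms are then $o(\delta)$. Letting $\eta\downarrow0$, and then $b\downarrow1$, gives the two claimed budgets. Taking instead $b=2$, $\eta=1/2$, and $k$ a large multiple of $\epsilon^{-2}L$ shows that
$$T_{\rm all}=O(\epsilon^{-2}L\ln n)\quad\text{for all }n,\epsilon,\delta,\text{ using plain calls.}\tag{4}$$

### 3.2 A window of temperatures

**Theorem 3.3.** *Let $\Phi>1$ and $\Lambda=2+\sqrt{\ln n\cdot\ln\min(\Phi,n)}$. Then*
$$T_\Phi=O\big(\epsilon^{-2}\Lambda\ln(\Lambda/\delta)\big).$$
*Plain calls to the base-2 levels achieve this with $O(\log n)$ additional objects. Conversely, if $\epsilon$ is below an absolute constant and $\epsilon^{-2}\ln(1/\delta)\le n^{1/4}$, then*
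$$T_\Phi=\Omega\big(\epsilon^{-2}\Lambda\ln(\Lambda/\delta)\big).$$

Thus a window of ratio $1+1/\ln n$ has a cost independent of $n$. A window of ratio $2$ is cheaper than all kernels by a factor of order $\sqrt{\log n}$. A window of ratio $n$ is as hard as all kernels, up to a constant.

We prove the lower bound in Section 3.5. For $\Phi>n$ the upper bound follows from (4), so assume $\Phi\le n$. The algorithm takes weighted samples at a few *anchor* temperatures and reweights them to cover the temperatures in between.

Use base $2$. Find $\min_xd_x$ with one call, or one call per level, and shift it to zero. Then $f_\beta(x)=e^{-\beta d_x}$ is at most $1$ and $1\le Z(\beta)\le n$. Let $\mu_\beta=f_\beta/Z(\beta)$.

A function $r:X\to\mathbb Z_{\ge0}$ defines weights of mean one and an estimate:
$$W_r(x)=2^{r(x)}\mathbf 1[\ell(x)\ge r(x)],\qquad E_r(\beta)=\sum_xW_r(x)f_\beta(x).$$
Let $r_{\beta,\tau}(x)$ be the least $r\ge0$ with $2^rf_\beta(x)\ge\tau$. The corresponding weights are supported on
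$$A(\beta,\tau)=\{x:2^{\ell(x)}f_\beta(x)\ge\tau\}.$$

Let $G\ge1$ be the least power of two with $G\ge2\ln n\ln\Phi$, so that $G\le4\Lambda^2$. The *grid* consists of the points $\Phi^{i/G}$ for $0\le i\le G$. Consecutive grid points have ratio at most $1+1/\ln n$.

For an interval $[\beta^-,\beta^+]$ and a point $\beta=(1-t)\beta^-+t\beta^+$ in it, define the *gap*
$$J(\beta)=(1-t)\ln Z(\beta^-)+t\ln Z(\beta^+)-\ln Z(\beta).$$
A small gap means that the two endpoint distributions together cover $\mu_\beta$, because
$$\mu_\beta(x)=e^{J(\beta)}\,\mu_{\beta^-}(x)^{1-t}\,\mu_{\beta^+}(x)^t.\tag{5}$$
Set $K=C\epsilon^{-2}\ln(\Lambda/\delta)$ for a large absolute constant $C$.

> **Algorithm 1: Temperature Sweep**
>
> **Anchor**$(\beta)$: For $\tau=n,n/2,n/4,\dots$, retrieve $A(\beta,\tau)$ and compute $\hat Z(\beta)=E_{r_{\beta,\tau}}(\beta)$. Stop once $\hat Z(\beta)\ge K\tau$, and set $r_\beta=r_{\beta,\tau}$.
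>
> 1. Run Anchor at $1$ and $\Phi$, then visit $[1,\Phi]$.
> 2. To visit $[\beta^-,\beta^+]$:
>    - If its endpoints are consecutive grid points, declare it a leaf.
>    - Otherwise, run Anchor at $\beta^\circ=\sqrt{\beta^-\beta^+}$ and compute the gap $\hat J(\beta^\circ)$ with $\hat Z$ in place of $Z$. If $\beta^+>4\beta^-$ or $\hat J(\beta^\circ)>1/2$, split at $\beta^\circ$ and visit both halves. If not, declare the interval a leaf.
> 3. On each leaf, output $E_r$ with $r=\min(r_{\beta^-},r_{\beta^+})$.

The analysis uses two lemmas.

**Lemma 3.4.** *Fix $\beta$ and $r$, and suppose $2^{r(x)}\mu_\beta(x)\le R$ whenever $r(x)>0$. For $0<y\le1$, with probability at least $1-2e^{-y^2/(27R)}$,*
$$|E_r(\beta')-Z(\beta')|\le yZ(\beta')\qquad\text{for all }\beta'\in[\beta,(1+1/\ln n)\beta].$$

Call a threshold $\tau=n2^{-s}$ *admissible* for $\beta$ if $Z(\beta)/(4K)<\tau\le8Z(\beta)/K$. There are at most five such thresholds. For each of them, the minimality of $r=r_{\beta,\tau}$ gives
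$$2^{r(x)}\mu_\beta(x)\le16/K\qquad\text{whenever }r(x)>0.\tag{6}$$

**Lemma 3.5.** *For fixed $\beta$, except with probability $e^{-\Omega(K)}$, Anchor stops at an admissible $\tau$, with $|A(\beta,\tau)|\le8K$ and $|\ln\hat Z(\beta)-\ln Z(\beta)|\le1/8$.*

*Proof of the upper bound in Theorem 3.3.* With probability at least $1-\delta/3$, the conclusion of Lemma 3.5 holds at every grid point. On this event, every computed gap is within $1/4$ of the true gap.

*Number of anchors.* Let $z=\ln Z$, which is convex. The entropy $H(\beta)=z(\beta)-\beta z'(\beta)$ of $\mu_\beta$ lies in $[0,\ln n]$ and satisfies $H'=-\beta z''$. On an interval with ratio $\rho=\beta^+/\beta^-\le4$, convexity gives
$$J\le\frac{\beta^+-\beta^-}4\int_{\beta^-}^{\beta^+}z''\le\frac{\rho-1}4\big(H(\beta^-)-H(\beta^+)\big)\le\big(H(\beta^-)-H(\beta^+)\big)\ln\rho.$$
At depth $i$ we have $\ln\rho=2^{-i}\ln\Phi$. A split interval with $\rho\le4$ has $J(\beta^\circ)>1/4$, so the entropy drops across it by more than $2^i/(4\ln\Phi)$. Intervals at the same depth have disjoint interiors. The number of these splits is therefore at most
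$$\sum_{i\ge0}\min\{2^i,\ 4\cdot2^{-i}\ln n\ln\Phi\}=O(\Lambda).$$
At most $2\ln\Phi\le2\Lambda$ intervals have $\rho>4$. Hence there are $O(\Lambda)$ anchors.

*Accuracy.* We claim that $J(\beta)\le9/4$ at every grid point $\beta\in[\beta^-,\beta^+)$ of a leaf. If the endpoints are consecutive, then $\beta=\beta^-$ and the gap is zero. Otherwise $J(\beta^\circ)\le3/4$, and $\beta^\circ$ corresponds to $t=1/(1+\sqrt\rho)\in[1/3,1/2]$. Since $J$ is concave and vanishes at the endpoints, $\max J\le3J(\beta^\circ)$, which proves the claim.

Now consider all triples of grid points $\beta^-\le\beta<\beta^+$ with $J(\beta)\le9/4$, together with admissible thresholds $\tau^\pm$ for $\beta^\pm$. This list has at most $25(G+1)^3$ entries and does not depend on the levels. For each entry, put $r=\min(r_{\beta^-,\tau^-},r_{\beta^+,\tau^+})$. By (5) and (6),
$$2^{r(x)}\mu_\beta(x)\le16e^{9/4}/K\le160/K\qquad\text{whenever }r(x)>0.$$
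With probability at least $1-\delta/3$, the conclusion of Lemma 3.4 with $y=\epsilon$ therefore holds for every entry. By the claim, this covers every temperature in every leaf.

*Cost.* By doubling $k$, a prefix of $t$ objects and its successor can be read from an index at cost at most $4(t+1)$. The set $A(\beta,\tau)$ is a prefix of $X$ under the offsets $c_x=-\ell(x)\ln2/\beta$. A single index augmented with the coordinate $\ell(x)$ supplies these offsets. Each anchor then costs $O(K)$, for a total of $O(K\Lambda)$.

With plain calls, $A(\beta,\tau)$ meets each level in a prefix. We keep what has been read from each level across all anchors. The cost is then at most four times the total size of the anchor samples, plus four for each nonempty level. With probability at least $1-\delta/3$, there are $O(\log(n/\delta))$ nonempty levels. $\square$

### 3.3 What a search reveals

Both lower bounds use the following random instance. Its parameters are positive numbers $a,\nu_1,\dots,\nu_m$ and a bounded, strictly increasing function $\psi$ on $[0,\infty)$.

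1. Draw independent Gamma variables $\lambda_1,\dots,\lambda_m$ with shape $a$ and means $\nu_j$.
2. Let $h_\lambda$ equal $\lambda_j/n$ on the *cell* $[j-1,j)$ and equal $1$ on $[m,\infty)$.
3. Draw independent $u_x\ge0$ with $\Pr(u_x>u)=P_\lambda(u):=\exp(-\int_0^uh_\lambda)$, and set $d_x=\psi(u_x)$.

Let $n_j$ be the number of objects in cell $j$. The *transcript* of an algorithm is its list of calls and answers.

**Lemma 3.6.** *Given the transcript of any deterministic algorithm, the $\lambda_j$ are independent Gamma variables with shapes $a+t_j$, where $t_j$ is the number of distinct objects retrieved from cell $j$.*

*Proof.* Fix a transcript with retrieved set $X'$. It determines $u_x$ for $x\in X'$. Keep these values fixed and vary the others. By induction on the calls, the transcript is reproduced exactly when, in each call, every $y\in S\setminus X'$ ranks after the last object returned. For each $y\notin X'$, these conditions confine $u_y$ to a ray whose left endpoint $\theta_y\ge0$ is determined by the transcript. The likelihood of the transcript is therefore
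$$\prod_{x\in X'}h_\lambda(u_x)P_\lambda(u_x)\prod_{y\notin X'}P_\lambda(\theta_y)\ \propto\ \prod_{j=1}^m\lambda_j^{t_j}e^{-\omega_j\lambda_j},$$
where the $\omega_j\ge0$ do not depend on $\lambda$. Multiplying by the prior density proves the lemma. $\square$

The choice of indexes, offsets, and search strategy affects the $\omega_j$, but these only rescale the posterior. Its relative spread is determined by $t_j$.

**Lemma 3.7.** *Let $0<\eta\le1/2$, and suppose*
$$a\ge\frac4{\eta^2}\ln\frac{4m}\delta,\qquad\min_j\nu_j\ge\frac{24}{\eta^2\epsilon^2}\ln\frac{4m}\delta,\qquad\sum_j\nu_j\le\frac{\eta\epsilon n}4.\tag{7}$$
*For an accurate algorithm with budget $T$, we can fix its random choices and condition on a transcript, thereby fixing its output, so that the following hold.*

*(i) The $\lambda_j$ are independent Gamma variables with shapes $s_j\ge a$ satisfying $\sum_js_j\le am+T$, and with means at least $\frac{1-\eta}{1+\eta}\nu_j$.*

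*(ii) With probability at least $1-2\delta$, the output is correct, and $|\lambda_j/\nu_j-1|\le\eta$ and $|n_j/\lambda_j-1|\le\eta\epsilon$ for all $j$.*

The last ingredient is a lower bound on Gamma tail probabilities.

**Lemma 3.8.** *Let $0<\eta\le1/2$, and let $Y_i$ be finitely many independent Gamma variables with shapes $s_i$. Suppose $0<v_i\le1/2$ and $s_iv_i^2\ge3\eta^{-3}$. For every interval $\mathcal I$ of length at most $2(1-\eta)\sum_iv_i\mathbb EY_i$,*
$$\Pr\Big(\sum_iY_i\notin\mathcal I\Big)\ge\exp\Big(-\frac{\kappa+\ln2}{1-\eta}\Big),\qquad\kappa=\sum_i\frac{s_iv_i^2}{2(1-v_i)}.$$

### 3.4 Lower bound for all kernels

*Proof of the lower bound in Theorem 3.1.* Suppose an accurate algorithm has budget $T\le\gamma\epsilon^{-2}L\ln n$ for a constant $\gamma\in(0,1)$. Fix a small $\eta>0$ depending on $\gamma$, and let $n$ be large. Constants in $O(\eta)$ below are absolute. Set
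$$m=\Big\lfloor\frac{(1-2\eta)\ln n}\eta\Big\rfloor,\qquad\nu_j=n^\eta e^{\eta j},\qquad a=\eta^2\epsilon^{-2}L,$$
and let $\psi$ take values in the allowed interval of thresholds. The hypotheses of the theorem imply (7). Condition on the transcript given by Lemma 3.7.

The ball with threshold $\psi(j)$ almost surely contains $n_1+\dots+n_j$ objects. Let $E_j$ be its estimate, and put $\Sigma_j=\lambda_1+\dots+\lambda_j$. Since $\sum_{i\le j}\nu_i\le\nu_j/(1-e^{-\eta})$, part (ii) shows that with probability at least $1-2\delta$,
$$|\Sigma_j-E_j|\le(1+c\eta)\,\epsilon\nu_j/\eta\tag{8}$$
holds for all $j$, where $c$ is an absolute constant.

We bound from below the probability that (8) fails at a given $j$. Put
$$w=\lceil\eta^{-1}\ln(1/\eta)\rceil,\qquad v_i=2\big(1+(c+4)\eta\big)\epsilon e^{-\eta i}\quad(0\le i<w).$$
We have $\sum_{i<w}e^{-2\eta i}\ge(1-\eta^2)/(2\eta)$. So for $j\ge w$, part (i) gives
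$$(1-\eta)\sum_{i<w}v_i\,\mathbb E\lambda_{j-i}\ge(1-\eta)^3\big(1+(c+4)\eta\big)\frac{\epsilon\nu_j}\eta\ge(1+c\eta)\frac{\epsilon\nu_j}\eta.$$
Also $v_i\to0$ and $av_i^2\to\infty$. Lemma 3.8 thus applies to $Y_i=\lambda_{j-i}$, whatever the values of $\lambda_1,\dots,\lambda_{j-w}$. Let $\kappa_j$ be the resulting value of $\kappa$. Summing over $j$,
$$\sum_{j=w}^m\kappa_j\le(am+T)\sum_{i<w}\frac{v_i^2}{2(1-v_i)}\le(1+O(\eta))\frac{\epsilon^2(am+T)}\eta\le(\gamma+O(\eta))\,mL.$$

By Markov's inequality, at least $\eta m-w$ indices satisfy $\kappa_j\le(\gamma+O(\eta))L/(1-\eta)$. Among them, choose $\Omega_\eta(\ln n)$ indices spaced at least $w$ apart. Recall that $L\to\infty$. If $\eta$ is small enough, there is a constant $\gamma'<1$ such that (8) fails at each chosen index with probability at least
$$e^{-\gamma'L}\ge\delta(\ln n)^{-\gamma'},$$
even conditionally on the outcomes at the earlier chosen indices. The probability that (8) holds everywhere is then at most
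$$\exp\big(-\delta\cdot\Omega_\eta((\ln n)^{1-\gamma'})\big)<e^{-4\delta}\le1-2\delta,$$
a contradiction. $\square$

### 3.5 Lower bound for a window

*Proof of the lower bound in Theorem 3.3.* By taking the pointwise median of $O(1)$ runs, we may assume that $\delta$ is below any given absolute constant. Then $\epsilon^{-2}\ln(1/\delta)=O(n^{1/4})$, and a small $\epsilon$ forces $n$ to be large.

We build $\Omega(\Lambda)$ cells, each of which dominates the sum at its own temperature. Put
$$\varphi=\ln\min(\Phi,n),\qquad m=\max\{1,\lfloor\sqrt{\varphi\ln n}/10\rfloor\}\ge\Lambda/22,\qquad\beta_j=e^{(m-j)\varphi/m}\in[1,\Phi].$$
Starting from $D_1=0$ and $\nu_1=n^{1/3}$, define
$$D_{j+1}-D_j=\frac6{\beta_j-\beta_{j+1}},\qquad\ln\frac{\nu_{j+1}}{\nu_j}=3\,\frac{\beta_j+\beta_{j+1}}{\beta_j-\beta_{j+1}}=3\coth\frac\varphi{2m}\le3+\frac{6m}\varphi.$$
If $m\ge2$, then $\ln(\nu_m/\nu_1)\le3m+6m^2/\varphi\le0.36\ln n$. Hence $\sum_j\nu_j\le2n^{0.7}$ in all cases. Take
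$$\eta=1/2,\qquad v=36\epsilon,\qquad a=24/v^2+16\ln(4m/\delta).$$
These choices satisfy (7).

Let $Q_i(\beta)=\nu_ie^{-\beta D_i}$. The ratio $Q_{i+1}(\beta)/Q_i(\beta)$ is at most $e^{-3}$ for $\beta\ge\beta_i$, and at least $e^3$ for $\beta\le\beta_{i+1}$. So the matrix $B_{ji}=Q_i(\beta_j)/Q_j(\beta_j)$ has unit diagonal, and its off-diagonal row sums are at most $2/(e^3-1)<1/9$. In particular, $\|B^{-1}\|_{\infty\to\infty}\le9/8$.

Choose $\psi$ to map cell $i$ just above $D_i$, so that at every $\beta_j$ each of its objects contributes between $(1-\epsilon/2)e^{-\beta_jD_i}$ and $e^{-\beta_jD_i}$. Map $[m,\infty)$ so far away that all objects there contribute at most $\epsilon Q_j(\beta_j)$ in total, for every $j$.

Condition on the transcript given by Lemma 3.7, and put $y_i=\lambda_i/\nu_i$. On the event in part (ii), we have $(By)_j\le5/3$ and
$$\Big|\frac{Z(\beta_j)}{Q_j(\beta_j)}-(By)_j\Big|\le3\epsilon,\qquad\text{so}\qquad\Big|\frac{E(\beta_j)}{Q_j(\beta_j)}-(By)_j\Big|\le5\epsilon.$$
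Applying $B^{-1}$ recovers every $y_j$ from the output to within $6\epsilon$. Thus, with probability at least $1-2\delta\ge e^{-4\delta}$, every $\lambda_j$ lies in a fixed interval of length $12\epsilon\nu_j\le v\,\mathbb E\lambda_j$.

At least $m/2$ cells have $s_j\le a+2T/m$. By Lemma 3.8 with a single variable, each of these independently misses its interval with probability at least
$$p=\tfrac14\exp\big(-2v^2(a+2T/m)\big).$$
Therefore $e^{-pm/2}\ge e^{-4\delta}$, that is, $p\le8\delta/m$. For small $\epsilon$ and $\delta$, this rearranges to
$$\frac{4v^2T}m\ge\ln\frac m{32\delta}-48-32v^2\ln\frac{4m}\delta\ge\frac12\ln\frac m\delta.$$
Since $m\ge\Lambda/22$, we obtain $T=\Omega(\epsilon^{-2}\Lambda\ln(\Lambda/\delta))$. $\square$

## 4 Related Work

**Sums from a search oracle.** Mussmann et al. (2017) and Karppa et al. (2022) combine nearest neighbors with a uniform sample. The levels, the estimator of Section 3.1, and its martingale analysis for one kernel are due to Mussmann et al. (2026). The variance calculation in Proposition 3.2 extends their base-2 constant $3/8$ to every base.

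Zharkov et al. (2026) implement priority sampling (Duffield et al., 2007) with both plain and augmented indexes, and our Anchor routine is a threshold version of that idea. They also prove an $\Omega(\min\{n,\log n/\log\log n+\epsilon^{-2}\})$ lower bound for attention with plain calls, which augmentation bypasses. The guarantees in all these works concern one kernel at a time.

**Samples for many objectives.** The level estimator is a historic inverse probability (HIP) estimator in the sense of Cohen (2015a). She shows that HIP has essentially optimal variance on bottom-$k$ all-distances sketches, and the constant in Theorem 3.1 is the one that this variance suggests.

Cohen (2015b) studies unions of coordinated samples, which we use on each leaf of Algorithm 1. She shows that supporting all monotone functions multiplies the sample size by $\Theta(\log n)$, where the sample must also estimate sums over subsets. Our lower bounds require only the total sums, and they apply to every adaptive retrieval strategy and every estimator.

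**Cooling schedules and censored data.** Štefankovič et al. (2009) use the convexity of $\ln Z$ to build cooling schedules of square-root length for estimation from Gibbs samples. Our count of anchors rests on the same principle, combined with bisection for convex functions (Rote, 1992).

Gamma conjugacy for censored lifetimes is standard (Ibrahim et al., 2001), and Cramer and Iliopoulos (2010) study a related invariance under adaptive censoring. Lemma 3.6 applies these ideas by recognizing a similarity search as a censored observation.

## 5 Discussion

**Limitations.** We assume exact search and count retrieved vectors rather than running time. We report no experiments, and the constants in Algorithm 1 are not tuned. The lower bounds cover searches that rank by $d_x+c_x$; searches with other query vectors are outside the model. For plain calls, Theorem 3.3 leaves an additive gap of $O(\log n)$. This gap is absorbed, for example, when $\Phi\ge2$ and $\epsilon\le(\ln n)^{-1/4}$.

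**Other kernel families.** Lemma 3.6 does not depend on the kernels, so it can be applied to other families. It would be interesting to find which property of a kernel determines the cost of a bandwidth sweep, and to determine the leading constant in Theorem 3.3.

## References

- E. Cohen (2015a). All-distances sketches, revisited: HIP estimators for massive graphs analysis. *IEEE TKDE*. arXiv:1306.3284.
- E. Cohen (2015b). Multi-objective weighted sampling. arXiv:1509.07445.
- E. Cramer and G. Iliopoulos (2010). Adaptive progressive Type-II censoring. *TEST*.
- N. Duffield, C. Lund, and M. Thorup (2007). Priority sampling for estimation of arbitrary subset sums. *Journal of the ACM*.
- D. Freedman (1975). On tail probabilities for martingales. *Annals of Probability*.
- J. Ibrahim, M.-H. Chen, and D. Sinha (2001). *Bayesian Survival Analysis*. Springer.
- M. Karppa, M. Aumüller, and R. Pagh (2022). DEANN: Speeding up kernel-density estimation using approximate nearest neighbor search. *AISTATS*.
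- S. Mussmann, D. Levy, and S. Ermon (2017). Fast amortized inference and learning in log-linear models with randomly perturbed nearest neighbor search. *UAI*.
- S. Mussmann, M. S. Raje, K. Tumkur, O. Messoussi, C. Hachem, and S. Jacob (2026). Sum estimation via vector similarity search. arXiv:2601.11765.
- G. Rote (1992). The convergence rate of the sandwich algorithm for approximating convex functions. *Computing*.
- D. Štefankovič, S. Vempala, and E. Vigoda (2009). Adaptive simulated annealing: A near-optimal connection between sampling and counting. *Journal of the ACM*.
- S. Zharkov, K. Singal, A. Padaki, and A. Andoni (2026). Attention via black-box vector search. arXiv:2610.10135.

## A Deferred proofs of lemmas

### A.1 Proof of Lemma 3.4

The variables $\xi_i=(W_r(x_i)-1)\mu_\beta(x_i)$ are independent and centered, and they vanish when $r(x_i)=0$. They are bounded by $R$ in absolute value, and their total variance is at most $R\sum_x\mu_\beta(x)=R$. By (1), with the stated probability all their partial sums are at most $y/3$ in absolute value.

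Write $\beta'=(1+s)\beta$ with $0\le s\le1/\ln n$. The sequence $f_\beta(x_i)^s$ is non-increasing and lies in $[0,1]$, so summation by parts gives
$$|E_r(\beta')-Z(\beta')|=Z(\beta)\Big|\sum_i\xi_if_\beta(x_i)^s\Big|\le yZ(\beta)/3.$$
By Jensen's inequality and $Z(\beta)\ge1$, we have $Z(\beta')\ge n(Z(\beta)/n)^{1+s}\ge Z(\beta)/e$. $\square$

### A.2 Proof of Lemma 3.5

Write $Z=Z(\beta)$. At threshold $\tau$, each term of $\hat Z$ is either deterministic or lies in $[0,2\tau]$. Splitting the deterministic terms into small pieces and applying (2) gives, for $\tau>8Z/K$,
$$\Pr(\hat Z\ge K\tau)\le\big(eZ/(K\tau)\big)^{K/2}.$$
The probability of stopping at any such threshold is thus at most $\sum_{s\ge1}2^{-sK/2}$.

By (6) and Lemma 3.4, except with probability $e^{-\Omega(K)}$, we have $|\hat Z/Z-1|\le1/10$ at every admissible threshold. This implies $|\ln\hat Z-\ln Z|\le1/8$. Since $Z\le n$, one admissible threshold satisfies $\tau\le Z/(2K)$, and the routine stops there at the latest.

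The final sample is then contained in $A(\beta,Z/(4K))$. Each $x$ belongs to this set independently with probability at most $4K\mu_\beta(x)$. By (2), its size exceeds $8K$ with probability at most $e^{-K}$. $\square$

### A.3 Proof of Lemma 3.7

The Chernoff bound for a Gamma variable gives
$$\Pr(|\lambda_j/\nu_j-1|>\eta)\le2e^{-a\eta^2/4}\le\delta/(2m).$$
Suppose none of these deviations occurs. Given $\lambda$, the count $n_j$ is binomial with mean $nP_\lambda(j-1)(1-e^{-\lambda_j/n})$. This mean is at most $\lambda_j$ and at least
$$\lambda_j\Big(1-\sum_{i\le j}\lambda_i/n\Big)\ge(1-\eta\epsilon/2)\lambda_j.$$
By (1), $n_j$ differs from its mean by more than $\eta\epsilon\lambda_j/2$ with probability at most $2e^{-\eta^2\epsilon^2\lambda_j/12}\le\delta/(2m)$.

The event in (ii) therefore has unconditional probability at least $1-2\delta$. By averaging, it has at least this probability for some fixing of the algorithm's random choices and some transcript for which Lemma 3.6 holds. That lemma gives the independence and the shapes in (i), since $\sum_jt_j\le T$.

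For the means, work under the conditional law. We have $\Pr(\lambda_j\ge(1-\eta)\nu_j)\ge1/2$, while Chebyshev's inequality gives $\Pr(\lambda_j\ge(1+\eta)\mathbb E\lambda_j)\le1/(a\eta^2)\le1/4$. Hence $(1+\eta)\mathbb E\lambda_j\ge(1-\eta)\nu_j$. $\square$

### A.4 Proof of Lemma 3.8

Let $\Delta=\sum_iv_i\mathbb EY_i$. One of the two points $\sum_i\mathbb EY_i\pm\Delta$ is at distance at least $\eta\Delta$ from $\mathcal I$. With that sign, put $Y_i'=(1\pm v_i)Y_i$. Then
$$\operatorname{Var}\Big(\sum_iY_i'\Big)\le\frac94\sum_i\frac{(\mathbb EY_i)^2}{s_i}\le\eta^3\Delta^2,$$
so $\Pr(\sum_iY_i'\notin\mathcal I)\ge1-\eta$ by Chebyshev's inequality.

The Kullback–Leibler divergence of the law of $(Y_i')$ from that of $(Y_i)$ is
$$\sum_is_i\big(\pm v_i-\ln(1\pm v_i)\big)\le\kappa.$$
Applying the data-processing inequality to the event that the sum misses $\mathcal I$ gives
$$\kappa\ge(1-\eta)\ln\frac1{\Pr(\sum_iY_i\notin\mathcal I)}-\ln2,$$
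which is the claim. $\square$
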